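# Geodesics and Forcing Terms in the Damped Inexact PSB Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Steihaug's damped inexact quasi-Newton method may be started from any symmetric matrix. We ask what it does, with the Powell symmetric Broyden (PSB) update, when this matrix is much too large. Let $B_0=\Lambda I$ with $\Lambda\to\infty$, and let the linear systems be solved to relative residual $o(1/\Lambda)$. Under a curvature condition and sign conditions on the third derivative, the iterates descend the steepest descent ray until it is tangent to a level set, and then follow a geodesic of that level set. An arc of fixed length takes of order $\sqrt\Lambda$ iterations, and the decrease in the function along it tends to zero.

Loose solves prevent this. Suppose the Hessian is bounded and Lipschitz continuous, with eigenvalues uniformly above the threshold of the conjugate gradient curvature test. If the forcing terms stay away from zero, then any positive semidefinite $B_0$ costs only $O(\log(2+\|B_0\|))$ additional iterations.

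## 1. Introduction

We wish to minimize a smooth function $f:\mathbb R^n\to\mathbb R$ with gradient $g$ and Hessian $H$. We write $g_k=g(x_k)$, use the Euclidean norm, and assume exact arithmetic. Steihaug [11] analyzed the following method.

> Given $x_0$ and a symmetric $B_0$
> FOR $k=0,1,2,\dots$ DO
> - Compute $p_k$ by conjugate gradient inner iterations;
> - Compute $\lambda_k$ by backtracking;
> - Let $s_k=\lambda_kp_k$ and $x_{k+1}=x_k+s_k$;
> - Update to obtain $B_{k+1}$.

The inner iterations stop if they meet a direction of curvature at most a fixed $\varepsilon>0$, or if

$$\|r_k\|\le\nu_k\|g_k\|,\qquad r_k=B_kp_k+g_k,\tag{1.1}$$

where $\nu_k\in[0,1)$ is the forcing term. Backtracking returns the first trial value $\lambda$ for which

$$f(x_k+\lambda p_k)\le f(x_k)+\alpha\lambda g_k^Tp_k,\tag{1.2}$$

where $0<\alpha<1/2$. The first trial lies in a fixed interval $[\lambda_*,1]$ with $\lambda_*>0$, and equals 1 if $k=0$ or $\lambda_{k-1}=1$. Each reduction is by a factor in a fixed compact subinterval of $(0,1)$. We use the PSB update [7]. Thus $B_{k+1}$ is the symmetric matrix nearest to $B_k$ in the Frobenius norm with $B_{k+1}s_k=g_{k+1}-g_k$.

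Corollary 5.1 of [11] gives a stationary limit point for every $B_0$ if $f$ is $C^3$ with bounded level sets. The progress guaranteed in one step is proportional to $1/\|B_k\|$, as it still is in recent analyses that allow unbounded matrices [9]. The forcing terms enter [11] only through the local rate, where smaller is better. This leaves two questions. Where do the iterates go while $B_k$ is too large? Does the accuracy of the inner iterations affect how long this lasts?

The closest earlier work is that of Powell [8]. He took $f=\|x\|^2/2$ in two variables, with unit steps and an initial matrix having one large eigenvalue $\Lambda$. From unfavorable starting points DFP needs about $\Lambda$ iterations, whereas BFGS needs of order $\log\Lambda$. For this function DFP coincides with PSB. Liu, Wang, Wen, Zhang and Yuan [6] have recently constructed a function on which DFP iterates accumulate on a circle. We know of no earlier description of the limiting path of PSB for a general function, and of no bound for PSB that is logarithmic in $\|B_0\|$.

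In Section 2 we collect properties of the inner iterations and the update.

In Section 3 we take $B_0=\Lambda I$ and $\nu_k=o(1/\Lambda)$. Under conditions G1–G3 below, the limiting path is a segment followed by a geodesic, like a string pulled taut around a level set. We give explicit bounds of order $\sqrt\Lambda$ for the number of iterations spent on an arc.

In Section 4 we treat uniformly convex functions with bounded, Lipschitz continuous Hessian and convexity modulus greater than $\varepsilon$. For forcing terms bounded away from zero we obtain a logarithmic bound. We measure $B_k$ by a logarithmic determinant, an idea taken from the analysis of BFGS [1, 10].

In Section 5 we give problems to which both results apply. The cost of oversolving is familiar for Newton's method [4]. Here it raises the number of outer iterations from $O(\log\Lambda)$ to at least a multiple of $\sqrt\Lambda$.

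## 2. Inner Iterations and the Update

We drop the outer index and use the routine of Dembo and Steihaug [2].

> Let $p^0=0$ and $r^0=d^0=-g$.
> FOR $i=0,1,\dots$ DO
> - If $(d^i)^TBd^i\le\varepsilon\|d^i\|^2$, return $p=p^i$ (return $p=-g$ if $i=0$);
> - Let $\alpha_i=\|r^i\|^2/(d^i)^TBd^i$, $p^{i+1}=p^i+\alpha_id^i$ and $r^{i+1}=r^i-\alpha_iBd^i$;
> - If $\|r^{i+1}\|\le\nu\|g\|$, return $p=p^{i+1}$;
> - Let $d^{i+1}=r^{i+1}+(\|r^{i+1}\|^2/\|r^i\|^2)d^i$.

The following lemma rests on identities of Hestenes and Stiefel [5]. Its first inequality is from [2].

**Lemma 2.1:** For every symmetric $B$,

$$\|p\|\le\max\{1,n/\varepsilon\}\|g\|,\qquad -g^Tp\ge\frac{\nu}{\sqrt n}\|g\|\,\|p\|.\tag{2.1}$$

If at least one inner step is taken, then $p^TBp=-g^Tp$ and $\|p^j\|\le\|p\|$ for every inner iterate. Moreover, $p$ and every $d^j$ are positive combinations of residuals $r^l=-g-Bp^l$.

**Proof:** The case $p=-g$ is clear. Otherwise at most $n$ steps are taken, the residuals are orthogonal, and

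$$d^j=\|r^j\|^2\sum_{l\le j}r^l/\|r^l\|^2 .$$

Hence $-g^Td^j=\|r^j\|^2$, and any two directions have a positive inner product. If a step is taken along $d^j$, then $\|r^l\|\ge\nu\|g\|$ for $l\le j$. This gives

$$-g^Td^j\ge(\nu/\sqrt n)\|g\|\|d^j\|,\qquad 0<\alpha_j\|d^j\|\le\|g\|/\varepsilon .$$

Now sum over $j$, and note that the final residual is orthogonal to $p$. Q.E.D.

Put

$$\sigma_k=\|s_k\|,\quad t_k=s_k/\sigma_k,\quad P_k=I-t_kt_k^T,\quad M_k=\int_0^1H(x_k+us_k)\,du .$$

Since $M_ks_k=g_{k+1}-g_k$, the update has the well known form [3]

$$B_{k+1}=M_k+F_k,\qquad F_k=P_k(B_k-M_k)P_k.\tag{2.2}$$

## 3. Accurate Inner Iterations

In this section $f$ is $C^3$, $\Lambda\to\infty$ and $\Lambda\sup_k\nu_k\to0$. Positive constants $c,C$, and the constants in $O(\cdot)$, do not depend on $k$ or $\Lambda$. Terms $o(\cdot)$ are uniform in $k$.

For a point $x$ and a unit vector $t$, define

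$$G=\|g(x)\|,\quad \mu=t^TH(x)t,\quad \beta=g(x)^TH(x)t/G^2,\quad D=f'''(x)[t,t,t].$$

The unit speed geodesics of the level sets of $f$ are the solutions of

$$x'=t,\qquad t'=-\mu g/G^2\tag{3.1}$$

that start with $g^Tt=0$. Along them,

$$(\log G)'=\beta,\qquad(\log\mu)'=D/\mu-2\beta.\tag{3.2}$$

With such a geodesic we associate the function

$$J(\tau)=-\int_0^\tau G^6\mu^3D\,du .$$

Let $\bar t=-g_0/\|g_0\|$. We will assume the following: (Geodesic Hypothesis)

**G1.** The restriction of $f$ to the ray $x_0+\tau\bar t$, $\tau>0$, has a first critical point $\bar x=x_0+\tau_0\bar t$. The geodesic starting at $(\bar x,\bar t)$ exists on $[0,S]$, with $G>0$. Let $\gamma$ be this geodesic on $[0,S]$, and let $\gamma(\tau)=\bar x+\tau\bar t$ on $[-\tau_0,0]$.

**G2.** Along $\gamma$, $\mu>\varepsilon$ on $[-\tau_0,S]$.

**G3.** Along $\gamma$, $D<0$ on $[-\tau_0,0]$ and $J>0$ on $(0,S]$.

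If $g(\bar x)\ne0$ and the conditions on $[-\tau_0,0]$ hold, then the whole hypothesis holds for small $S>0$.

Define $A_k$ by $F_k=\Lambda(P_k-A_k)$. Then $A_k=P_kA_kP_k$, and (2.2) gives

$$A_k=P_k\left[A_{k-1}+t_{k-1}t_{k-1}^T+(M_k-M_{k-1})/\Lambda\right]P_k.\tag{3.3}$$

So on a bounded set,

$$\|A_k\|\le\|A_{k-1}\|+\|t_k-t_{k-1}\|^2+C(\sigma_{k-1}+\sigma_k)/\Lambda.\tag{3.4}$$

We also put

$$\mu_k=t_k^TM_kt_k,\qquad v_k=g_k+M_{k-1}p_k-r_k,$$

$$\Gamma_k=v_k^T(I-A_{k-1})^{-1}v_k,\qquad\Delta_k=t_k^T(M_{k-1}-M_k)t_k.$$

Fix a large ball and a number $\varepsilon'>\varepsilon$ close to $\varepsilon$. Call $k$ *regular* if $x_k$ and $x_{k+1}$ lie in the ball, $\mu_k\ge\varepsilon'$ and $\|A_k\|\le1/2$.

**Lemma 3.1:** Let $\Lambda$ be large and let $k$ be regular. Then iteration $k+1$ ends its inner iterations with (1.1), and

$$t_k^Tv_{k+1}=0,\qquad P_kp_{k+1}=-\Lambda^{-1}(I-A_k)^{-1}v_{k+1}=O(1/\Lambda).\tag{3.5}$$

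If $\lambda_k=1$ and $\sigma_k+\|p_{k+1}\|$ is below a fixed positive constant, then $\lambda_{k+1}=1$. If $\lambda_k=1$ and $k-1$ is also regular, then

$$\Lambda s_k^TM_kp_{k+1}=\Gamma_k+\Lambda\Delta_k\sigma_k^2+o(\sigma_k),\tag{3.6}$$

$$\Lambda s_k^Tp_{k+1}=(\Gamma_k+\Lambda\Delta_k\sigma_k^2)/\mu_k+O(\sigma_k).\tag{3.7}$$

**Proof:** For a unit vector $z$,

$$z^TB_{k+1}z\ge\mu_k-C\|P_kz\|+\tfrac12\Lambda\|P_kz\|^2>\varepsilon .$$

So the curvature test never stops the inner iterations. Since $v_{k+1}=-F_kp_{k+1}$, and $p_{k+1}$ is bounded by (2.1), we obtain (3.5).

Let $p=p_{k+1}$. As $F_k\succeq0$, we have $p^TM_kp\le p^TB_{k+1}p=-g_{k+1}^Tp$. Also $\varepsilon\|p\|^2\le-g_{k+1}^Tp$. Taylor's theorem gives

$$f(x_{k+1}+p)-f(x_{k+1})\le\left[\tfrac12-C(\sigma_k+\|p\|)\right]g_{k+1}^Tp,$$

which proves the assertion about $\lambda_{k+1}$.

If $s_k=p_k$, then

$$g_{k+1}=v_k+r_k+(M_k-M_{k-1})s_k.\tag{3.8}$$

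By (3.5) at $k-1$ we have $s_k^Tv_k=-\Gamma_k/\Lambda$. Substituting (3.8) into $s_k^Tv_{k+1}=0$ gives

$$s_k^TM_kp_{k+1}=\Gamma_k/\Lambda+\Delta_k\sigma_k^2+s_k^T(r_{k+1}-r_k).$$

This is (3.6), and (3.7) follows from (3.5). Q.E.D.

The last term of (3.6) is negligible, and $\Delta_k$ is the error term of the secant method. The term $\Gamma_k$ prevents two consecutive steps from both being much shorter than $\Lambda^{-1/2}$. So the iterates cannot come to rest at $\bar x$. The next lemma describes their arrival there. Its proof is in the Appendix.

**Lemma 3.2:** Assume the Geodesic Hypothesis and let $B_0=\Lambda I$. There is a constant $C$ with the following property. For each small $\eta>0$ and all sufficiently large $\Lambda$, there is an index $j\le C\eta\sqrt\Lambda$ such that:

1. All $k\le j$ are regular and have $\lambda_k=1$.
2. The polygon $x_0,\dots,x_j$ has length within $C\eta$ of $\tau_0$. Parametrized by arc length, it is within $C\eta$ of the segment from $x_0$ to $\bar x$. Also $\|t_j-\bar t\|\le C\eta$.
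3. As $\Lambda\to\infty$ with $\eta$ fixed, $A_{j-1}\to0$ and $t_j-t_{j-1}\to0$, while $\sqrt\Lambda\sigma_{j-1}$ and $\sqrt\Lambda\sigma_j$ stay in a compact subset of $(0,\infty)$.

From then on two step lengths alternate. We must show that their ratio does not degenerate.

**Lemma 3.3:** Along a sequence $\Lambda\to\infty$, let $j-1$ be regular and $\lambda_j=1$. Suppose that

$$x_j\to\hat x,\quad t_{j-1},t_j\to\hat t,\quad A_{j-1}\to0,\quad\sigma_{j-1}=O(\Lambda^{-1/2}),$$

and that $\sqrt\Lambda\sigma_j$ has a finite positive limit. Then $g(\hat x)^T\hat t=0$.

Suppose further that the geodesic starting at $(\hat x,\hat t)$ has $G>0$, $\mu>\varepsilon$ and $J\ge0$ on $[0,S]$. Then the part of length $S$ of the polygon $x_j,x_{j+1},\dots$ converges uniformly to this geodesic. Its steps have $\lambda_k=1$ and satisfy (1.1). Their number, divided by $\sqrt\Lambda$, tends to

$$\int_0^S\frac{\sqrt\mu}{G}\left[\frac{4(J+J_0)}{4(J+J_0)+G^6\mu^4}\right]^{1/2}d\tau\tag{3.9}$$

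for some $J_0\in(0,\infty]$. For $J_0=\infty$ the bracket is read as 1.

**Proof:** The first assertion follows from $t_{j-1}^Tv_j=0$. Put $h=\Lambda^{-1/2}$ and $q_k=\Lambda\sigma_k\sigma_{k+1}$. We first argue under three provisional assumptions:

- the path length is bounded;
- $(x_k,t_k)$ stays in a compact set on which $G>0$ and $\mu>\varepsilon$;
- $\sigma_k/h$ stays in a compact subset of $(0,\infty)$ for $k=j,j+2,\dots$

We have $\Lambda\Delta_k\sigma_k^2=O(h)$. By induction, Lemma 3.1 shows that each new step is a unit step of exact order $h$, with $t_k^Tt_{k+1}>0$ and $t_{k+1}-t_k=O(h)$. There are $O(1/h)$ steps, so (3.4) gives $A_k=o(1)$ and the indices remain regular. Then (3.3) gives $A_k-A_{k-1}=o(h)$.

Write $a=\sigma_k$, $b=\sigma_{k+1}$ and $\rho=b/a$, and evaluate $g,G,\mu,\beta,D$ at $(x_k,t_k)$. From (3.7) and (3.5),

$$\Lambda ab=G^2/\mu+o(1),\qquad t_{k+1}-t_k=-a\mu g/G^2+o(h).\tag{3.10}$$

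In particular, $\sigma_{k+2}=a+o(h)$, and $\sigma_{k-1}=b+o(h)$ for $k>j$.

We need the change in step length to one higher order. Put $\tilde\mu_k=t_k^TM_kt_{k+1}$. By (3.6),

$$q_k\tilde\mu_k=\Gamma_k+\Lambda\Delta_k\sigma_k^2+o(h).$$

By (3.8), $v_k=g_{k+1}+O(h^2)$. Together with the estimates for $A_k$, this gives

$$\log(\Gamma_{k+1}/\Gamma_k)=2\beta b+o(h).$$

Next,

$$M_{k+1}-M_k=\tfrac12f'''(x_k)[s_k+s_{k+1}]+o(h),$$

$$\tilde\mu_{k+1}-\tilde\mu_k=t_{k+2}^T(M_{k+1}-M_k)t_{k+1}+(t_{k+2}-t_k)^TM_kt_{k+1}.$$

Using (3.10), we find for $k>j$ that

$$\log\frac{\tilde\mu_{k+1}}{\tilde\mu_k}=\left(\frac{D}{2\mu}-\beta\right)(a+b)+o(h),$$

$$\frac{\Lambda\Delta_k\sigma_k^2}{\Gamma_k}=-\frac{D(a+b)}{2\mu\rho}+o(h),\qquad\frac{\Lambda\Delta_{k+1}\sigma_{k+1}^2}{\Gamma_{k+1}}=-\frac{D(a+b)\rho}{2\mu}+o(h).$$

Since $\sigma_{k+2}/\sigma_k=q_{k+1}/q_k$, it follows that

$$\log\frac{\sigma_{k+2}}{\sigma_k}=(a+b)\left[\beta\frac{1+3\rho}{1+\rho}+\frac D{2\mu}\left(\frac1\rho-\rho-1\right)\right]+o(h).\tag{3.11}$$

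For $k=j$ the left side is $O(h)$, which is all we need.

Thus $(x_k,t_k,\log(\sigma_k/h))$, $k=j,j+2,\dots$, is an Euler scheme with step sizes $a+b$ and local errors $o(h)$. The differential equation consists of (3.1) and an equation for $(\log\hat a)'$, whose right side is the bracket in (3.11) with $\rho=G^2/(\mu\hat a^2)$. By (3.2), this last equation is equivalent to

$$\rho'=2\beta\rho\frac{1-\rho}{1+\rho}-\frac D\mu(1-\rho^2).\tag{3.12}$$

Solutions are unique, because (3.1) has a $C^1$ right side, and (3.12) is smooth in $\rho$ with continuous coefficients.

One solution of (3.12) is $\rho\equiv1$, which corresponds to $J_0=\infty$. For any other solution, $Y=\rho/(1-\rho)^2$ satisfies

$$Y'=2\beta Y-(D/\mu)(1+4Y).$$

By (3.2) this reads $(G^6\mu^4Y)'=-G^6\mu^3D$. Therefore

$$Y=\frac{J+J_0}{G^6\mu^4},\qquad J_0>0 .$$

Since $J\ge0$, the ratio $\rho$ stays in a compact subset of $(0,\infty)$ on $[0,S]$.

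Choose the compact sets in the provisional assumptions to contain a neighborhood of this solution. The Euler scheme converges up to its first exit from that neighborhood. So for large $\Lambda$ no exit occurs on $[0,S]$, and the assumptions are justified.

Finally, the number of steps per unit length is asymptotically

$$\frac2{a+b}\sim\frac{\sqrt{\Lambda\mu}}G\,\frac{2\sqrt\rho}{1+\rho}=\frac{\sqrt{\Lambda\mu}}G\left(\frac{4Y}{1+4Y}\right)^{1/2},$$

which gives (3.9). Q.E.D.

**Theorem 3.4:** Let $f$ be $C^3$ and assume the Geodesic Hypothesis. Let $B_0=\Lambda I$ and $\sup_k\nu_k=o(1/\Lambda)$. Let $N$ be the first index with $\sum_{k<N}\|s_k\|\ge\tau_0+S$.

For large $\Lambda$, the index $N$ is finite, and the first $N$ iterations satisfy (1.1) and have $\lambda_k=1$. As $\Lambda\to\infty$, the polygon $x_0,\dots,x_N$, parametrized by arc length, converges uniformly to $\gamma$. In particular, $f(x_N)\to f(\bar x)$. Moreover,

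$$0<\int_0^S\frac{\sqrt\mu}G\left[\frac{4J}{4J+G^6\mu^4}\right]^{1/2}d\tau\le\liminf\frac N{\sqrt\Lambda}\le\limsup\frac N{\sqrt\Lambda}\le\int_0^S\frac{\sqrt\mu}G\,d\tau .$$

**Proof:** The hypothesis also holds for some $S'>S$. Fix $\eta$ and take $j$ from Lemma 3.2. Every sequence $\Lambda\to\infty$ has a subsequence along which $x_j$, $t_j$ and $\sqrt\Lambda\sigma_j$ converge. The limit $(\hat x,\hat t)$ is within $C\eta$ of $(\bar x,\bar t)$.

As $\eta\to0$, the geodesics starting at these limits converge to $\gamma$ in $C^1[0,S']$. For small $\eta$ their functions $J$ are nonnegative. Near $0$ this holds because $D<0$, and elsewhere it follows from G3 and uniform convergence. So Lemma 3.3 applies on $[0,S']$.

The part of the path before $x_j$ has length $\tau_0+O(\eta)$ and uses at most $C\eta\sqrt\Lambda$ steps. The integrand of (3.9) lies between its values for $J_0=0$ and $J_0=\infty$. Letting $\eta\to0$ completes the proof. Q.E.D.

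## 4. Rates of Convergence

We now keep the forcing terms away from zero, and we assume the following: (Convex Hypothesis)

**C1.** $f$ is $C^2$ and $mI\preceq H(x)\preceq LI$ for all $x$, where $m>\varepsilon$.

**C2.** $H$ is Lipschitz continuous with constant $L_H$.

Let $x^*$ be the minimizer and $f^*=f(x^*)$. Suppose $B_0\succeq0$ and $\nu_k\ge\nu>0$, and put $\theta=\nu/\sqrt n$. Constants may depend on $n,m,L,L_H,\varepsilon,\nu$, the backtracking constants and $f(x_0)-f^*$. They do not depend on $B_0$.

Condition (1.2) holds whenever $\lambda\le-g_k^Tp_k/(L\|p_k\|^2)$. So (2.1) gives $\lambda_k\ge\lambda_{\min}>0$. It also gives

$$f(x_k)-f(x_{k+1})\ge\alpha\theta\|g_k\|\sigma_k\ge\alpha\theta\sqrt{2m(f(x_k)-f^*)}\,\sigma_k.\tag{4.1}$$

Dividing by the square root and summing shows that $\sum\sigma_k\le C$. By (2.2),

$$F_0\succeq-LI,\qquad F_k=P_k(F_{k-1}+M_{k-1}-M_k)P_k.$$

Hence C2 provides a constant $C_0>0$ such that

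$$F_k\succeq-C_0I,\qquad B_k\succeq-C_0I.\tag{4.2}$$

The matrices may still be indefinite, so both exits from the inner iterations must be considered. For $T\ge\max\{1,2C_0\}$, define

$$\Psi_k=\log\det(I+B_k/T),\qquad\Pi_k=(I+B_k/T)^{-1},\qquad e_k=\|(I-\Pi_k)t_k\|.$$

The number $e_k$ measures the part of $t_k$ that lies along eigenvectors with large eigenvalues.

The compressions of $B_k$ and $B_{k+1}$ to $t_k^\perp$ agree, and $t_k^TB_{k+1}t_k\le L$. Fischer's determinant inequality and the cofactor formula therefore give

$$\Psi_{k+1}-\Psi_k\le\log(1+L/T)+\log(t_k^T\Pi_kt_k).$$

Each eigenvalue $\pi$ of $\Pi_k$ satisfies $0<\pi\le1+2C_0/T\le2$, and so $\pi\le1-(1-\pi)^2+4C_0/T$. Thus

$$\Psi_{k+1}\le\Psi_k-e_k^2+(L+4C_0)/T.\tag{4.3}$$

Call iteration $k$ *short* if $\|p_k\|<\|g_k\|/T^2$. In a short iteration at least one inner step is taken.

**Lemma 4.1:** There is $\delta>0$ such that, for all sufficiently large $T$, the following holds. If iterations $k$ and $k+1$ are both short, then $\max\{e_k,e_{k+1}\}\ge\delta$.

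**Proof:** Suppose first that iteration $k+1$ ends with (1.1), and drop its index. Then $\|Bp\|\le2\|g\|$, and

$$\theta\|g\|\|p\|\le p^TBp=((I-\Pi)p)^T(Tp+Bp)\le3e\|p\|\|g\|.$$

Hence $e_{k+1}\ge\theta/3$.

Suppose instead that it ends at a unit direction $d$ with $d^TB_{k+1}d\le\varepsilon$, and assume $e_k<\delta\le\theta/3$. We obtain a contradiction by showing that $d$ is close to $t_k$. Normalize so that $\|g_k\|=1$. Below, $\approx$ denotes equality up to $O(\delta+T^{-1/2})$, with constants independent of $\delta$ and $T$.

In either short iteration, Lemma 2.1 gives

$$\|\Pi(r^l+g)\|=T\|(I-\Pi)p^l\|\le T\|p\|\le\|g\|/T.$$

So any positive combination of residuals is mapped by $\Pi$ to a positive multiple of $-\Pi g+O(1/T)$. This applies to $t_k$ in iteration $k$, and to $d$ in iteration $k+1$.

We have $\Pi_kt_k\approx t_k$ and $\|\Pi_kg_k\|\ge|t_k^T\Pi_kg_k|\ge\theta-\delta$. Therefore

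$$t_k\approx-\Pi_kg_k/\|\Pi_kg_k\|.\tag{4.4}$$

By (2.2), $\|B_{k+1}-P_kB_kP_k\|\le L$. The formula for the inverse of a compression then gives

$$\Pi_{k+1}\approx(I+P_kB_kP_k/T)^{-1}=t_kt_k^T+\Pi_k-\frac{\Pi_kt_kt_k^T\Pi_k}{t_k^T\Pi_kt_k}\approx\Pi_k .$$

Also $g_{k+1}\approx g_k$. Hence the unit vector in the direction of $\Pi_{k+1}d$ is $\approx$ the right side of (4.4).

For $\lambda\ge-T/2$ we have $\lambda^2/(T+\lambda)^2\le2|\lambda|/T$. With (4.2) this gives

$$\|(I-\Pi_{k+1})d\|^2\le2(\varepsilon+2C_0)/T.$$

It follows that $d\approx t_k$. But by (2.2) and (4.2),

$$d^TB_{k+1}d\ge m-C_0\|P_kd\|^2>\varepsilon$$

if $\delta$ is small and $T$ is large. This is the required contradiction. Q.E.D.

**Theorem 4.2:** Let $f$ satisfy the Convex Hypothesis. Let $B_0\succeq0$ and $0<\nu\le\nu_k<1$. There is a constant $C$, independent of $B_0$, such that for every $0<\xi<1$,

$$f(x_k)-f^*\le\xi\,(f(x_0)-f^*)\quad\text{whenever}\quad k\ge C\left[\log(2+\|B_0\|)+\log(1/\xi)\right].$$

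**Proof:** Take $\delta$ from Lemma 4.1, and fix $T$ so large that also $(L+4C_0)/T\le\delta^2/4$. Divide the first $2K$ iterations into $K$ consecutive pairs. Let $K_1$ be the number of pairs that contain an iteration which is not short.

We have $\Psi_0\le n\log(1+\|B_0\|)$ and $\Psi_{2K}\ge-n\log2$. By (4.3) and Lemma 4.1,

$$(K-K_1)\delta^2\le n\log(2+2\|B_0\|)+K\delta^2/2.$$

Hence $K_1\ge K/2-n\delta^{-2}\log(2+2\|B_0\|)$.

By (4.1), an iteration that is not short decreases $f$ by at least

$$\alpha\theta\lambda_{\min}T^{-2}\|g_k\|^2\ge2m\alpha\theta\lambda_{\min}T^{-2}(f(x_k)-f^*).$$

No iteration increases $f$, and the result follows. Q.E.D.

The proof uses $\nu_k\ge\nu$ only in the iterations being counted. So the rule $\nu_k=\min\{1/2,\|g_k\|^{1/2}\}$ also reaches any fixed gradient tolerance in $O(\log(2+\|B_0\|))$ iterations.

## 5. Applications

We first show that both theorems apply on an open set of starting points.

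**Corollary 5.1:** Let $f$ be $C^3$ and satisfy the Convex Hypothesis. Suppose $f'''(x^*)\ne0$ and $H(x^*)$ is not a multiple of $I$. Then every neighborhood of $x^*$ contains a nonempty open set of points $x_0$ with the following property. There is a level $f_1>f^*$ such that, with $B_0=\Lambda I$ and $\Lambda$ large, reaching $f(x_k)\le f_1$ takes

- at least $c\sqrt\Lambda$ iterations if $\nu_k=0$;
- at most $C\log\Lambda$ iterations if $\nu_k=\nu\in(0,1)$.

**Proof:** Write $H_*=H(x^*)$. Choose a unit vector $t$ that is not an eigenvector of $H_*$ and has $f'''(x^*)[t,t,t]<0$. Let $x_0=x^*-\eta H_*^{-1}t$. As $\eta\to0^+$, we have $\bar t\to t$ and $\bar x\to x^*$, and

$$g(\bar x)=\eta\left(\frac{H_*t}{t^TH_*t}-t\right)+o(\eta)\ne0 .$$

So for small $\eta$ the Geodesic Hypothesis holds with some $S>0$. It then holds for all nearby starting points. Take $f^*<f_1<f(\bar x)$ and apply Theorems 3.4 and 4.2. Q.E.D.

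Condition G3 excludes quadratics. With different initial data, however, every geodesic of an ellipsoid occurs as a limit. For $H=I$ and $n=2$ this is the setting of Powell [8].

**Corollary 5.2:** Let $f(x)=\frac12x^THx$ with $H\succ\varepsilon I$. Let $\bar x\ne0$, and let $\bar t$ be a unit vector orthogonal to $H\bar x$. Take

$$x_0=\bar x-\Lambda^{-1/2}\bar t,\qquad B_0=H+\Lambda(I-\bar t\bar t^T),\qquad\sup_k\nu_k=o(1/\Lambda).$$

Then, on every bounded interval of arc length, the polygon of iterates converges uniformly to the geodesic of $\{f=f(\bar x)\}$ starting at $(\bar x,\bar t)$.

**Proof:** The proofs of Lemmas 3.1 and 3.3 remain valid for an artificial index $-1$ with $t_{-1}=\bar t$, $M_{-1}=H$, $A_{-1}=0$, $\sigma_{-1}=0$ and $\lambda_{-1}=1$. From (3.5), $p_0=\Lambda^{-1/2}\bar t+O(1/\Lambda)$. Since $J\equiv0$, Lemma 3.3 applies with $j=0$ for every $S$. Q.E.D.

These results concern the update without sparsity constraints. They do not describe the path from $B_0=\Lambda I$ when G3 fails, or the behavior for forcing terms between the two regimes treated here.

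## Appendix

Here we prove Lemma 3.2. The constants $c,C$ do not depend on $\eta$, and $\Lambda$ is taken large after $\eta$ has been fixed.

**The first iterations.** Let $\varphi(\tau)=f(\bar x+\tau\bar t)$. On $[-\tau_0,0]$ the function $\varphi''$ exceeds $\varepsilon$ and is strictly decreasing, and $\varphi'(0)=0$. Define the secant iterates

$$\zeta_0=\zeta_1=-\tau_0,\qquad\zeta_{k+1}=\zeta_k-\varphi'(\zeta_k)/m_k,$$

where $m_k$ is the mean of $\varphi''$ on $[\zeta_{k-1},\zeta_k]$. Since $m_k>\varphi''$ on $(\zeta_k,0]$, we have, for $k\ge1$,

$$\zeta_k<\zeta_{k+1}<0,\qquad\varphi(\zeta_{k+1})-\varphi(\zeta_k)\le\tfrac12\varphi'(\zeta_k)(\zeta_{k+1}-\zeta_k).\tag{a.1}$$

The increments tend to zero, so $\varphi'(\zeta_k)\to0$ and $\zeta_k\to0$.

The method starts with $p_0=-g_0/\Lambda$, $\lambda_0=1$ and $A_0=O(1/\Lambda)$. For regular $k$, (3.5) gives

$$p_{k+1}=-(t_k^Tg_{k+1}/\mu_k)t_k+O(1/\Lambda).$$

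Induction, using (3.4), (a.1) and $\alpha<1/2$, now shows that each fixed $k$ is regular with $\lambda_k=1$ for large $\Lambda$, and that

$$x_k\to\bar x+\zeta_k\bar t,\qquad t_k\to\bar t,\qquad A_k\to0 .$$

Fix $K\ge2$ with $|\zeta_{K-1}|<\eta$.

**The steps become small.** Let $k\ge K$. Suppose that $(x_i,t_i)$, $i=k-1,k$, lie in a small fixed neighborhood of $(\bar x,\bar t)$, with $\|A_i\|\le1/2$, $\sigma_i\le\eta$ and $\lambda_i=1$. Since $D(\bar x,\bar t)<0$ and $g(\bar x)\ne0$, the numbers

$$\omega_k=\Gamma_k/\mu_k,\qquad\delta_k=\frac{\Delta_k}{\mu_k(\sigma_{k-1}+\sigma_k)}$$

lie in $[c,C]$. By (3.7), $t_k^Tp_{k+1}>0$. Together with (3.5), this gives

$$\Lambda\sigma_k\|p_{k+1}\|=\omega_k+\Lambda\delta_k\sigma_k^2(\sigma_{k-1}+\sigma_k)+O(\sigma_k).\tag{a.2}$$

Consequently,

$$\|p_{k+1}\|\ge c\left(\frac1{\Lambda\sigma_k}+\sigma_k^2\right)\ge c\Lambda^{-2/3}.$$

The bound $\sigma_k\ge c\Lambda^{-2/3}$ also holds for $k=K$, because $\sigma_K$ has a positive limit. So for small $\eta$, (a.2) yields

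$$\|p_{k+1}\|\le C\Lambda^{-1/3}+\sigma_k/2\le\eta,\tag{a.3}$$

and $\lambda_{k+1}=1$ by Lemma 3.1. Moreover,

$$\|t_{k+1}-t_k\|\le\frac C{\Lambda\sigma_{k+1}}\le C\min\{\sigma_k,\Lambda^{-1/3}\}.$$

By this estimate and (3.4), the induction continues, with $A_k=o(1)$, as long as the path length from $x_K$ is below a constant $\ell_0>0$ independent of $\eta$. The direction $t_k$ changes by at most $C$ times that length.

Let $K'=K+\lceil\log_2\Lambda\rceil$. By (a.3), the path from $x_K$ to $x_{K'}$ has length at most $2\eta+o(1)$, and $\sigma_k\le C\Lambda^{-1/3}$ for $k\ge K'$. Hence (a.2) gives

$$c\le q_k=\Lambda\sigma_k\sigma_{k+1}\le C\qquad(k>K').\tag{a.4}$$

The definitions of $v_k$ and $\mu_k$, with (3.3), also give

$$|\omega_{k+1}-\omega_k|\le C(\sigma_{k-1}+\sigma_k+\sigma_{k+1}).$$

**The two step lengths become comparable.** Let $k\ge K'+2$ and suppose $\Lambda\sigma_k^2\ge1/\eta$. By (a.4), $\sigma_{k\pm1}\le\sigma_k$ and $\Lambda\sigma_{k+1}^2\le C$. Applying (a.2) at $k$ and at $k+1$ gives

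$$q_k\ge\omega_k+c\Lambda\sigma_k^3-C\sigma_k,\qquad q_{k+1}\le\omega_k+C\sigma_k.$$

For small $\eta$ it follows that $\sigma_k/\sigma_{k+2}=q_k/q_{k+1}\ge1+c\Lambda\sigma_k^3$. With (a.4) we obtain

$$\frac1{\Lambda\sigma_{k+2}^2}\ge\frac1{\Lambda\sigma_k^2}+c\sigma_k,\qquad\sigma_{k+2}\ge c\sigma_k.\tag{a.5}$$

If $\Lambda\sigma_k^2<1/\eta$ for both $k=K'+2$ and $k=K'+3$, take $j=K'+2$. Otherwise start from one of these indices at which the inequality fails, and advance by two until the first $j$ with $\Lambda\sigma_j^2<1/\eta$. Summing (a.5) shows that every partial sum of the lengths traversed is at most $C\eta$. So the length $\ell_0$ is never reached, and the index $j$ exists.

In both cases, (a.4) and (a.5) bound $\sqrt\Lambda\sigma_{j-1}$ and $\sqrt\Lambda\sigma_j$ above and below by positive constants depending on $\eta$. The path from $x_K$ to $x_j$ has length at most $C\eta$. Finally, (a.4) gives $\sigma_k+\sigma_{k+1}\ge c\Lambda^{-1/2}$ for $k>K'$, so $j\le C\eta\sqrt\Lambda$ for large $\Lambda$. Q.E.D.
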